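# EQUIVALENCE AND FINITE TERMINATION OF THE CONJUGATE GRADIENT AND DAVIDON METHODS BEYOND QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myers proved that the Davidon and conjugate gradient methods, started along the negative gradient and using exact line searches, take the same steps on a positive definite quadratic. It is shown here that this equivalence, and termination in at most $n$ steps, hold without any change in the algorithms for every function

$$f(x)=\min_z\left\{\tfrac12|z|^2+\rho(|x-Cz|)\right\},$$

where $C$ is any matrix and $\rho$ is any even, strictly convex, continuously differentiable function.

The main result is the converse. Among infinitely differentiable functions that have a minimum and an everywhere positive definite Hessian, these are the only ones, up to translation and an added constant, on which the Davidon method and the Fletcher–Reeves conjugate gradient method agree from every starting point.

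If such a function is analytic and is not of this form, the two methods separate at the third step from almost every start. Moreover, from almost every start, neither finishes within $m$ steps, where $m$ is the number of distinct eigenvalues of the Hessian at the minimum. For analytic functions at whose minimum these eigenvalues are simple, this characterizes $n$-step termination.

## INTRODUCTION

Let $f$ be a convex function of $n$ variables, to be minimized by successive exact line searches. When $f$ is quadratic, the Davidon method (Refs. 2, 3) and the conjugate gradient method (Refs. 4, 5) both finish in at most $n$ steps. Myers (Ref. 1) showed that they then visit the same points, as does a simplified form of the Davidon method. The question treated here is which functions have these properties.

Later work determined which *methods* have them. Huang (Ref. 6) and Nazareth (Ref. 7) extended the equivalence on quadratics to other updates, and Forsgren and Odland (Ref. 8) gave necessary and sufficient conditions on the update. Dixon (Ref. 9) proved that the members of the Broyden family agree with one another on general functions, but his theorem does not include the conjugate gradient method.

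Finite termination has been obtained for nonlinear rescalings of a quadratic (Refs. 10, 11) and for conic functions (Ref. 12), in each case by altering the algorithm. For the unaltered formulas, the classical substitute for termination is local $n$-step quadratic convergence (Refs. 13, 14). Apart from quadratics and functions with spherical level sets, no function on which they terminate from every start seems to have been recorded.

There is in fact a family of such functions, depending on an arbitrary matrix and an arbitrary convex function of one variable. Its members, called *radial envelopes* below, are the functions whose convex conjugate is a quadratic form plus a function of the Euclidean norm.

Theorem 1 shows that the two methods agree exactly as long as the gradients stay mutually orthogonal. Theorem 2 shows that they stay orthogonal on every radial envelope. Theorem 3 shows that no other smooth function with positive definite Hessian gives agreement from every start. Theorem 4 treats analytic functions, for which three agreeing steps, or termination within $m$ steps, from a set of starts of positive measure already forces the same form. Exact arithmetic is assumed throughout.

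## THE ALGORITHMS REVIEWED

Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be strictly convex and continuously differentiable, with gradient $g(x)$. Assume that $f$ has a minimum, so that its level sets are compact. After a translation, the minimum is at the origin and $f(0)=0$.

Write $g_i=g(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. In each method $x_{i+1}$ minimizes $f$ on a line through $x_i$, so that

$$g_{i+1}^Ts_i=0. \tag{1}$$

Once a run reaches the origin, all later $x_i$ and $g_i$ are taken to be zero.

The *Davidon method* searches along $H_ig_i$, where $H_0=I$ and

$$H_{i+1}=H_i+Y_i-\frac{H_iy_iy_i^TH_i}{y_i^TH_iy_i},\qquad Y_i=\frac{s_is_i^T}{s_i^Ty_i}. \tag{2}$$

These matrices are positive definite. Any other positive definite $H_0$ is reduced to $I$ by a linear change of variables. By Reference 9, the BFGS method and the rest of the convex Broyden class generate the same points, so all results on the Davidon iterates apply to them.

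The *modified method* of Reference 1 omits $Y_i$ from (2). Its matrix $Q_i$ is the orthogonal projector onto the orthogonal complement of $y_0,\dots,y_{i-1}$. Only its first cycle, which ends when $Q_ig_i=0$, is considered.

The *conjugate gradient method* searches along

$$r_0=g_0,\qquad r_i=g_i+\beta_ir_{i-1},\qquad \beta_i=|g_i|^2/|g_{i-1}|^2 .$$

This is the Fletcher–Reeves form, which is the one used in Reference 1. With $u_i=r_i/|g_i|^2$, it reads

$$u_i=\sum_{j\le i}\frac{g_j}{|g_j|^2},\qquad g_i^Tu_i=1,\qquad s_i=-c_iu_i,\quad c_i>0. \tag{3}$$

The *Polak–Ribière method* (Ref. 15) uses $\beta_i=g_i^Ty_{i-1}/|g_{i-1}|^2$ instead. By (1), the Davidon, modified and Polak–Ribière methods all satisfy

$$s_i^Ty_{i-1}=0. \tag{4}$$

Let $F$ be the convex conjugate of $f$. The map $g$ is a homeomorphism of $\mathbb R^n$ onto an open convex set $G$, and its inverse is $X=\nabla F$ (Ref. 16, Theorem 26.5). If $f$ is $C^\infty$ with positive definite Hessian, then so is $F$ on $G$.

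## AGREEMENT AND ORTHOGONALITY

**Theorem 1:** *Let $g_0,\dots,g_k$ be nonzero gradients of a conjugate gradient run. The Davidon run from the same start agrees with it through $x_{k+1}$ if and only if $g_0,\dots,g_k$ are mutually orthogonal. In that case the modified and Polak–Ribière runs also agree with it through $x_{k+1}$.*

Sufficiency is essentially the computation of Reference 1. Suppose that $g_0,\dots,g_i$ are orthogonal and that the runs agree through $x_i$. By (3), for $j,l\le i$,

$$g_j^Tu_l=1\quad(j\le l),\qquad g_j^Tu_l=0\quad(j>l). \tag{5}$$

Hence $Y_l=c_lu_lu_l^T$ for $l<i$, and $Y_ly_j=0$ for $l<j<i$. Induction in (2) gives

$$H_i=Q_i+\sum_{l<i}c_lu_lu_l^T. \tag{6}$$

Thus $H_ig_i=Q_ig_i$. This nonzero vector lies in the span of $g_0,\dots,g_i$ and has the same inner product with each of them. It is therefore a multiple of $u_i$. The two formulas for $\beta_i$ also coincide, so all four runs agree through $x_{i+1}$.

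For necessity, assume by induction that $g_0,\dots,g_{k-1}$ are orthogonal, and let $H_kg_k$ be parallel to $u_k$. By (3) and (4),

$$0=u_k^Ty_{k-1}=-g_k^Tg_{k-1}/|g_k|^2 .$$

Put $H=H_{k-1}$. The vector $Hg_{k-1}$ is parallel to $u_{k-1}$, so $g_k^THg_{k-1}=0$. Equation (2) then gives

$$H_kg_k=(1-\tau)Hg_k+\tau Hg_{k-1},\qquad \tau=\frac{g_k^THg_k}{g_k^THg_k+g_{k-1}^THg_{k-1}}<1 .$$

It follows that $Hg_k=\mu g_k+\nu u_{k-1}$ for some scalars $\mu,\nu$. The inner product with $g_{k-1}$ shows that $\nu=0$. Hence $g_k$ is an eigenvector of $H$, and $\mu>0$.

For $j<k$, the vector $Q_{k-1}g_j=Q_{k-1}g_{k-1}$ is orthogonal to $g_k$. By (5) and (6),

$$\mu\,g_j^Tg_k=\sum_{l=j}^{k-2}c_l\,u_l^Tg_k .$$

If $u_l^Tg_k=0$ for $j\le l\le k-1$, this gives $g_j^Tg_k=0$, and then $u_{j-1}^Tg_k=0$. Since $u_{k-1}^Tg_k=0$ by (1), downward induction on $j$ proves the theorem.

In particular, the first two steps always agree. Two runs that agree throughout end in at most $n$ steps.

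## EQUIVALENCE AND TERMINATION FOR RADIAL ENVELOPES

A *radial envelope* is a function

$$f(x)=\min_z\left\{\tfrac12|z|^2+\rho(|x-Cz|)\right\}, \tag{7}$$

where $C$ is an $n\times n$ matrix and $\rho:\mathbb R\to\mathbb R$ is even, strictly convex and continuously differentiable, with $\rho(0)=0$. Quadratic $\rho$ gives all positive definite quadratics, and $C=0$ gives the functions with spherical level sets.

**Lemma 1:** *The function $f$ is a radial envelope if and only if there are a symmetric matrix $M$ and a scalar function $\lambda$ such that*

$$x=Mg(x)+\lambda(x)\,g(x)\qquad\text{for all }x\ne0. \tag{8}$$

*One may then take $M=CC^T$, with $\lambda$ positive and depending only on $|g(x)|$.*

The function (7) is strictly convex and continuously differentiable. Let $z$ attain the minimum, and put $w=x-Cz$. Then $g(x)$ is the gradient of $\rho(|\cdot|)$ at $w$, and $z=C^Tg(x)$. Thus $x=CC^Tg+w$, where $w$ is a positive multiple of $g$ and $\rho'(|w|)=|g|$. This is (8).

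Conversely, assume (8), and let $|p|<R\le\infty$ be the largest ball about the origin contained in $G$. The function $F(p)-\frac12p^TMp$ has gradient parallel to $p$, so it is constant on the spheres in this ball. There, with a change of notation,

$$X(p)=(M+\lambda(|p|)I)\,p .$$

If $R$ is finite, some $\bar p$ of norm $R$ lies outside $G$. Then $|X(t\bar p)|\to\infty$ as $t\uparrow1$, since a finite limit point would have gradient $\bar p$. Hence $|\lambda(r)|\to\infty$ as $r\uparrow R$, and no point of norm $R$ lies in $G$. So $G$ is the ball itself.

By moving a constant between $M$ and $\lambda$, make the least eigenvalue of $M$ zero. Let $e$ be a unit null vector of $M$. Then $X(se)=\lambda(|s|)s\,e$, and $s\mapsto\lambda(|s|)s$ is an odd increasing map of $(-R,R)$ onto $\mathbb R$. Its inverse is the derivative of $\rho(t)=f(te)$, which is therefore even and strictly convex. The function (7), formed with this $\rho$ and with $CC^T=M$, has the same inverse gradient map as $f$ and vanishes at the origin. It equals $f$, and the lemma is proved.

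**Theorem 2:** *On a radial envelope, the Davidon, modified, conjugate gradient and Polak–Ribière methods generate the same points from every start. The gradients are mutually orthogonal, and $x_{i+1}$ minimizes $f$ on $x_0+\operatorname{span}(g_0,\dots,g_i)$. The number of steps is at most the number of distinct eigenvalues of $CC^T$, and hence at most $n$.*

The nonlinear term in (8) disappears when it is paired with an orthogonal gradient:

$$g(x)^Tg(x')=0\quad\text{implies}\quad g(x)^Tx'=g(x')^Tx. \tag{9}$$

Suppose that the conjugate gradient run has nonzero orthogonal gradients $g_0,\dots,g_i$. Let $x'$ minimize $f$ on $x_0+\operatorname{span}(g_0,\dots,g_i)$. Its gradient $g'$ is orthogonal to $g_0,\dots,g_i$. Since $x_j-x_0$ lies in the span of $g_0,\dots,g_{j-1}$, property (9) gives, for every $j\le i$,

$$g_j^Tx'=g'^Tx_j=g'^Tx_0,\qquad g_j^Tx_i=g_i^Tx_j=g_i^Tx_0 .$$

Thus $g_j^T(x'-x_i)$ does not depend on $j$, and $x'-x_i$ is a multiple of $u_i$. The point $x'$ lies on the search line, so $x_{i+1}=x'$. This completes the induction, and Theorem 1 gives the agreement of the four methods.

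Finally, $g(x)=(M+\lambda I)^{-1}x$. The run therefore stays in the smallest $M$-invariant subspace containing $x_0$. The dimension of that subspace is at most the number of distinct eigenvalues of $M$, and the theorem is proved.

As an example, let $F(p)=\frac12(p_1^2+4p_2^2)+\frac14|p|^4$. At $x_0=(3,6)$ the gradient of $f$ is $(1,1)$. The first search ends at $x_1=(-\frac34,\frac94)$, where $g_1=(-\frac12,\frac12)$. The next direction is $r_1=g_1+\frac14g_0=\frac13x_1$, so the second search ends at the minimum.

The classical error bound also carries over. Suppose that the envelope is $\mu$-strongly convex with $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Taking $g$ along eigenvectors in (8) shows that every matrix $M+\lambda(r)I$ has its spectrum in $[1/L,1/\mu]$. The same is then true of

$$\hat M=M+\sum_j\lambda(|g_j|)\,\frac{g_jg_j^T}{|g_j|^2}$$

on the span of the gradients of a run. That span contains every $x_j$ and so is $M$-invariant. Since $x_j=\hat Mg_j$, the run is also a conjugate gradient run for the quadratic $\frac12x^T\hat M^{-1}x$ on this span. Convexity and the Chebyshev bound for quadratics give

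$$f(x_k)\le g_k^Tx_k\le4\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}g_0^Tx_0 .$$

## THREE IDENTITIES FOR HOMOGENEOUS POLYNOMIALS

The converse results rest on an algebraic lemma. In this section the space is $\mathbb R^m$, with coordinate vectors $b_1,\dots,b_m$. The matrix $A=\operatorname{diag}(a_1,\dots,a_m)$ has distinct positive entries, and $M=A^{-1}$.

Call a vector *full* if none of its coordinates is zero. For full $p$, the conjugate gradient run on $\frac12x^TAx$ with $g_0=p$ has nonzero orthogonal gradients $g_0,\dots,g_{m-1}$, and $g_m=0$. Put $e_j=g_j/|g_j|$.

The behavior of this run near an eigenvector will be used repeatedly. Let $p=b_1+\delta v$, where $v$ is full in the span of $b_2,\dots,b_m$. On that span let $D$ be the diagonal matrix with entries $D_\nu=1-a_\nu/a_1$. Let $\gamma_1,\dots,\gamma_{m-1}$ be the gradients of the run in that span which starts with $\gamma_1=Dv$.

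The first step length from $p$ is $1/a_1+O(\delta^2)$. Hence both $g_1$ and $r_1$ equal $\delta Dv+O(\delta^2)$. The later steps are smooth and homogeneous in these two vectors, so

$$g_k=\delta\gamma_k+O(\delta^2),\qquad 1\le k\le m-1. \tag{10}$$

Call a full $p$ *regular* if the matrix formed by the squares of the coordinates of $e_0,\dots,e_{m-1}$ is nonsingular. If $Dv$ is regular in dimension $m-1$, then by (10) this matrix has a nonsingular limit as $\delta\to0$. Regular vectors therefore exist, by induction on $m$. They are dense, because the determinant is rational in $p$.

For regular $p$ and $m\ge2$, there are unique scalars $\zeta_k$ for which

$$Z=e_0e_1^T+e_1e_0^T-\sum_k\zeta_ke_ke_k^T \tag{11}$$

has zero diagonal. There is then a unique skew matrix $\Omega_p$ with $M\Omega_p-\Omega_pM=Z$.

**Lemma 2:** *Let $m\ge2$, and let $h$ be a homogeneous polynomial of degree $d\ge3$. Suppose that one of the following identities holds for all regular $p$:*

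$$\nabla h(g_0)^T(g_1-g_2)+\nabla h(g_1)^T(g_2-g_0)+\nabla h(g_2)^T(g_0-g_1)=0, \tag{12}$$

$$\nabla h(g_{m-2})^Tg_{m-1}=\nabla h(g_{m-1})^Tg_{m-2}, \tag{13}$$

$$\sum_{j<m}(\Omega_pe_j)^T\nabla h(g_j)/|g_j|=0. \tag{14}$$

*Then $h=c|p|^d$, with $c=0$ if $d$ is odd.*

The function $|p|^d$ contributes zero to every term of these identities, so its multiples may be subtracted freely. Identities (12) and (13) extend to all full $p$ by continuity.

*Identities (12) and (13) for $m=2$.* Both reduce to $\nabla h(g_0)^Tg_1=\nabla h(g_1)^Tg_0$. Let $J$ be the rotation through a right angle, and put $W(p)=\nabla h(p)^TJp/|p|^2$. Since $g_1$ is a nonzero multiple of $Jg_0$, the identity says that $W(g_0)=-W(g_1)$.

Thus $|W|$ is constant along the gradients of a steepest descent sequence. These are full and tend to zero, while $W$ is homogeneous of degree $d-2>0$. Hence $W=0$, and $h$ is constant on circles.

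*Identity (12) for $m\ge3$.* By continuity the identity holds in each coordinate hyperplane. By induction on $m$, $h=c|p|^d$ on each of them, and $c$ is common to all because they intersect nontrivially. After subtraction, $h$ is divisible by $p_1\cdots p_m$. Suppose that $h\ne0$, and let $a_1$ be the largest eigenvalue, so that $0<D_\nu<1$.

Let $K$ be the lowest nonzero homogeneous part of $v\mapsto h(b_1+v)$. Its degree $j$ satisfies $2\le j\le d-1$, and $h=p_1K$ if $j=d-1$. By (10), the terms of order $\delta^j$ in (12) give

$$\nabla K(v)^T(\gamma_1-\gamma_2)=\chi\,[K(\gamma_1)-K(\gamma_2)],$$

where $\chi=1$ if $j=d-1$ and $\chi=0$ otherwise. Here $\gamma_1-\gamma_2=ADv/\theta$, with $\theta=\gamma_1^TA\gamma_1/|\gamma_1|^2$.

Put $v=b_2+\eta w$, with $w$ full in the remaining coordinates, and let $\eta\to0$. Then $\theta\to a_2$ and $\gamma_2=O(\eta)$. Let $l$ be the least degree in the remaining coordinates among the monomials of $K$. Divisibility gives $l<j$, so $K(\gamma_2)=o(\eta^l)$. Comparison of the terms of order $\eta^l$ shows that each monomial $v^\alpha$ of $K$ with this least degree satisfies

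$$\sum_{\nu\ge2}\alpha_\nu D_\nu\,\frac{a_\nu}{a_2}=\chi\prod_{\nu\ge2}D_\nu^{\alpha_\nu}.$$

Since $\alpha_2\ge1$ and $j\ge2$, the left side is at least $D_2$ and the right side is less than $D_2$. This is a contradiction.

*Identity (13) for $m\ge3$.* Put $q=g_{m-1}$. This vector is orthogonal to $p,Ap,\dots,A^{m-2}p$, which means that $p_\nu q_\nu\prod_{\mu\ne\nu}(a_\nu-a_\mu)$ is independent of $\nu$. As $q$ scales with $p$, every full $q$ occurs.

The last step is $-Mq$. By (3), $u_{m-2}=Mq/(q^TMq)-q/|q|^2$. Since $y_{m-2}$ is parallel to $Au_{m-2}$ and $g_{m-2}^Tq=0$,

$$g_{m-2}=\frac{z}{\theta-\theta'},\qquad z=\theta q-Aq,\qquad \theta=\frac{q^TAq}{|q|^2},\qquad\theta'=\frac{|q|^2}{q^TMq}.$$

Thus, in every dimension, (13) is equivalent to

$$\nabla h(z)^Tq=(\theta-\theta')^{d-2}\,\nabla h(q)^Tz. \tag{15}$$

This extends by continuity to the coordinate hyperplanes. As before, it may be assumed that $h$ is divisible by $p_1\cdots p_m$ and that $a_1$ is largest.

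If $h\ne0$, let $p_1^lK(p_2,\dots,p_m)$ collect its terms of least degree in $p_1$. Then $1\le l\le d-2$. For $q=b_1+\delta v$,

$$\theta-\theta'=O(\delta^2),\qquad z/\delta=(a_1I-A)v+\delta\beta b_1+O(\delta^2),$$

where $\beta=v^T(A-a_1I)v\ne0$. The right side of (15) is $O(\delta^{2d-3})$. The left side is

$$l\beta^{l-1}K\big((a_1I-A)v\big)\,\delta^{d+l-2}+O(\delta^{d+l-1}).$$

Since $d+l-2<2d-3$, it follows that $K=0$, a contradiction.

*Identity (14).* Here the eigenvalues may be labeled in any order. Let $p=b_1+\delta v$, with $Dv$ regular. The diagonal of $e_0e_1^T$ is $O(\delta)$, so $\zeta_k=O(\delta)$. Since $D_\nu=a_\nu(a_\nu^{-1}-a_1^{-1})$,

$$|\gamma_1|\,\Omega_p=(Av)b_1^T-b_1(Av)^T+O(\delta).$$

Put $c_1=h(b_1)$ and $\tilde h=h-c_1|p|^d$. Let $K_j$ be the homogeneous part of degree $j$ in the Taylor series of $v\mapsto\tilde h(b_1+v)$. Then $K_0=0$.

Suppose that $K_0,\dots,K_{j-1}$ vanish. Euler's relation gives $\partial_1\tilde h(p)=O(\delta^j)$. The first term of (14), multiplied by $|\gamma_1|$, is therefore

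$$\delta^{j-1}\,\nabla K_j(v)^TAv+O(\delta^j).$$

The other terms are $O(\delta^{d-2})$. The map $K\mapsto\nabla K(v)^TAv$ multiplies each nonconstant monomial by a positive number. Hence $K_j=0$ for $j\le d-2$, and the terms of order $\delta^{d-2}$ give

$$\nabla K_{d-1}(v)^TAv=\sum_{k=1}^{m-1}\frac{\gamma_k^TAv}{|\gamma_k|^2}\,\partial_1h(\gamma_k). \tag{16}$$

By continuity, (16) holds for every full $v$.

Apply the vanishing of $K_0,\dots,K_{d-2}$ at each $b_\mu$, with $c_\mu=h(b_\mu)$. Every monomial of degree at least two in $p_\mu$ then has the same coefficient in $h$ as in the binomial expansion of $c_\mu(p_\mu^2+\sum_{\nu\ne\mu}p_\nu^2)^{d/2}$.

If $d\ge4$, the coefficient of $p_\mu^{d-2}p_\nu^2$, computed at $b_\mu$, is $c_\mu d/2$. Computed at $b_\nu$, it is $c_\nu d/2$ for even $d$ and zero for odd $d$. So the $c_\mu$ have a common value $c$, which is zero for odd $d$, and $h-c|p|^d$ contains only products of distinct variables. If $d=3$, then $h$ contains only such products and cubes $p_\mu^3$.

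Condition (14) is preserved when coordinates change sign. The remaining monomials have distinct parities, so each one that occurs satisfies (14), and hence (16), by itself. Both kinds can now be excluded.

For $h=p_1^3$ one has $K_2=-\frac32|v|^2$ and $\partial_1h(\gamma_k)=0$, contrary to (16).

For $h=p_1\cdots p_d$, label the variables so that $a_1$ is the largest of $a_1,\dots,a_d$. Then $K_{d-1}=\partial_1h=v_2\cdots v_d$. Put $v=b_2+\eta w$. By (10) in dimension $m-1$, each $\gamma_k$ with $k\ge2$ has norm of exact order $\eta$, and its $b_2$ coordinate is $O(\eta^2)$. Its term in (16) is therefore $O(\eta^d)$. The terms of order $\eta^{d-2}$ give

$$a_2+\dots+a_d=a_2D_3\cdots D_d<a_2 .$$

This is impossible, and the lemma is proved.

## THE TAYLOR SERIES AT THE MINIMUM

From now on $f$ is $C^\infty$ with everywhere positive definite Hessian. Let $A=\nabla^2f(0)$ and $M=A^{-1}$, and let $m$ be the number of distinct eigenvalues of $A$. For $p\ne0$ in $G$, put $e=p/|p|$ and

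$$E(p)=(I-ee^T)\,\frac{X(p)-Mp}{|p|}.$$

By Lemma 1, $f$ is a radial envelope if $E$ vanishes identically.

Suppose that a conjugate gradient run first reaches the origin at $x_N$, and let $\Omega$ be any skew matrix. With $u_{-1}=0$, summation by parts and (3) give

$$\sum_{j<N}x_j^T\Omega(u_j-u_{j-1})=-\sum_{j<N}s_j^T\Omega u_j=0 .$$

In terms of the unit gradients $e_j$, this is

$$\sum_{j<N}(\Omega e_j)^TE(g_j)=-\sum_{j<N}(\Omega e_j)^TMe_j. \tag{17}$$

No orthogonality is needed for (17).

Call a subspace *principal* if it is spanned by $m$ eigenvectors of $A$, one for each distinct eigenvalue. Every vector lies in a principal subspace.

**Lemma 3:** *Suppose that one of the following holds for a dense set of starting points.*

*(a) The conjugate gradient run has mutually orthogonal $g_0,g_1,g_2$.*

*(b) A fixed one of the Davidon, modified and Polak–Ribière methods reaches the minimum within $m$ steps.*

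*(c) The conjugate gradient method reaches the minimum within $m$ steps.*

*Then every Taylor term of $F$ at the origin of degree $d\ge3$ is a multiple of $|p|^d$.*

First let $m=1$, so that $M$ is scalar. In case (a), equation (3) gives $g_0^Ts_1=g_1^Ts_1$. Near the origin, $x_j=Mg_j+O(|g_j|^2)$ and $|g_2|=O(|g_1|)$. The left side is therefore $O(|g_0||g_1|^2)$, while the right side is $-g_1^TMg_1+O(|g_1|^3)$. This forces $g_1=0$ when $x_0$ is small. In cases (b) and (c), $g_1=0$ by hypothesis. So $x$ is parallel to $g(x)$ near the origin, and $F$ is constant on small spheres.

Now let $m\ge2$. Suppose that $h$, of degree $d\ge3$, is the first Taylor term that is not of the stated form. Write

$$F=\bar F+h+O(|p|^{d+1}),\qquad \bar F(p)=\tfrac12p^TMp+\psi(|p|),$$

where $\psi(r)=O(r^4)$ is an even polynomial. Cut $\psi$ off smoothly outside a small neighborhood of zero. Then $\bar F$ is strongly convex and, by Lemma 1, is the conjugate of a radial envelope.

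The algorithms commute with the rescaling $F_t(p)=t^{-2}F(tp)$. Put $\epsilon=t^{d-2}$. On bounded sets, as $t\downarrow0$,

$$\nabla F_t=\nabla\bar F_t+\epsilon\nabla h+o(\epsilon),\qquad \nabla\bar F_t(p)=Mp+\lambda_t(|p|)\,p,\qquad\lambda_t=O(t^2). \tag{18}$$

Both gradient maps tend to $Mp$ in $C^1$.

Fix a principal subspace $V$ and a regular $p$ in it. Run the method in question, with initial gradient $p$, on the conjugates of $F_t$, $\bar F_t$ and $\frac12p^TMp$. Denote the gradients by $\tilde g_j$, $\bar g_j$ and $g_j$, respectively.

The first $m$ directions are rational in the preceding data. For the quadratic, these directions and their denominators are nonzero, and each line search is nondegenerate. Induction on $j$ therefore gives

$$\tilde g_j=\bar g_j+O(\epsilon),\qquad \bar g_j\to g_j\qquad(j\le m). \tag{19}$$

By Theorem 2, $\bar g_0,\dots,\bar g_{m-1}$ form an orthogonal basis of $V$. For small $t$, the first $m$ steps depend continuously on the start, so the hypothesis holds for the run $\tilde g_j$.

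In case (a), the run satisfies $y_0^Ts_1=y_1^Ts_0=0$. Subtraction gives

$$x_0^T(\tilde g_1-\tilde g_2)+x_1^T(\tilde g_2-\tilde g_0)+x_2^T(\tilde g_0-\tilde g_1)=0 .$$

Substitute $x_j=\nabla F_t(\tilde g_j)$ from (18). The terms in $M$ cancel by symmetry, and those in $\lambda_t$ vanish by orthogonality. Division by $\epsilon$ gives (12) in the limit.

In case (b), $s_{m-1}=-x_{m-1}$. By (4) and (1),

$$\tilde g_{m-2}^Tx_{m-1}=\tilde g_{m-1}^Tx_{m-1}=\tilde g_{m-1}^Tx_{m-2}.$$

Substitute (18) in the outer members. The terms in $M$ cancel, and those in $\lambda_t$ are $O(t^2\epsilon)$ by (19). This gives (13).

In case (c), apply (17) with $\Omega=\Omega_p$, extended by zero on $V^\perp$. Its left side, divided by $\epsilon$, tends to the left side of (14). Let $\tilde e_j$ and $\bar e_j$ be the unit gradients, let $\Gamma=\sum_{j<m}\tilde e_j\tilde e_j^T$, and let $P$ be the orthogonal projector onto $V$. Since $\operatorname{tr}Z=0$, the right side of (17) is $-\frac12\operatorname{tr}Z(\Gamma-P)$.

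By (19), $\Gamma-P=O(\epsilon)$, and expansion to first order gives

$$\bar e_k^T(\Gamma-P)\bar e_l=\tilde e_k^T\tilde e_l-\delta_{kl}+O(\epsilon^2).$$

This is $O(\epsilon^2)$ when $k=l$, and also, by (1), when $\{k,l\}=\{0,1\}$. These are the only pairs occurring in (11). Since $\bar e_k\to e_k$, the right side of (17) is $o(\epsilon)$, and (14) follows.

In each case Lemma 2 shows that $h=c_V|p|^d$ on $V$. As $m\ge2$, any two principal subspaces each share an eigenvector with a third. Hence $c_V$ is independent of $V$. This contradicts the choice of $h$, and the lemma is proved.

## THE CONVERSE FOR SMOOTH FUNCTIONS

**Theorem 3:** *Let $f$ be $C^\infty$, with everywhere positive definite Hessian and with minimum $f(0)=0$. The Davidon and conjugate gradient runs coincide for every starting point if and only if $f$ is a radial envelope.*

Sufficiency is Theorem 2. Suppose that the runs always coincide. By Theorem 1, every run has orthogonal gradients and ends after $N\le n$ steps. Define

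$$a(c)=\sup\{|E(g(x))|:0<f(x)\le c\}.$$

By Lemma 3(a), $E(p)=O(|p|^k)$ for every $k$. Hence

$$a(c)=O(c^k)\quad\text{as }c\downarrow0,\text{ for every }k. \tag{20}$$

On each level set the Hessian lies between two positive multiples of $I$. The first step is one of steepest descent, so there is $\vartheta<1$, depending on the level set, such that

$$f(x_j)\le\vartheta f(x_0)\qquad(j\ge1). \tag{21}$$

It remains to pass from (20) to $E=0$.

*Reduction to simple eigenvalues.* Let $\Omega$ be skew and commute with $M$. The right side of (17) is then zero. Let $a_\Omega(c)$ be the supremum of $|(\Omega e)^TE(g(x))|$ over $0<f(x)\le c$, where $e=g(x)/|g(x)|$. By (17) and (21),

$$a_\Omega(c)\le n\,a_\Omega(\vartheta c)\le\dots\le n^la_\Omega(\vartheta^lc).$$

The last member tends to zero by (20). Thus $x^T\Omega g(x)=0$ for all $x$.

Taking $\Omega$ supported on one eigenspace shows that the components of $x$ and $g(x)$ in that eigenspace are linearly dependent. So $g$ maps the full vectors of a principal subspace $V$ into $V$. By continuity, it maps all of $V$ into $V$. Runs starting in $V$ are therefore runs for the restriction of $f$ to $V$, and that restriction has the same $E$. It is enough to treat these restrictions, so assume that $M$ is diagonal with distinct entries.

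*An estimate for one run.* Let $0<f(x_0)\le c$. If $N=n$, the $e_j$ form an orthonormal basis. The choice $\Omega=e_0e_j^T-e_je_0^T$ in (17) gives $e_j^TE(g_0)=e_0^TE(g_j)$ for $j\ge1$. Since $E(g_0)$ is orthogonal to $e_0$,

$$|E(g_0)|\le\sqrt n\,a(\vartheta c). \tag{22}$$

If $N<n$, let $\Pi\ne0$ be the orthogonal projector onto the complement of the span of the gradients. Every $x_j$ lies in that span, because $x_N=0$. Hence $\Pi Me_j=-\Pi E(g_j)$, and

$$\|\Pi M-M\Pi\|\le2\sqrt n\,a(c).$$

As the entries of $M$ are distinct, the off-diagonal entries of $\Pi$ are $O(a(c))$. Some diagonal entry is at least $1/n$. The corresponding row of $\Pi e_0=0$ shows that some coordinate of $e_0$ has modulus at most $C_1a(c)$, where $C_1$ depends only on $M$.

Consequently (22) holds whenever all coordinates of $e_0$ exceed $C_1a(c)$ in modulus.

*Continuation.* Let $c_0\ge0$ be the supremum of the levels $c$ for which $E(g(x))=0$ throughout $0<f(x)\le c$. Suppose that $c_0$ is finite, and work in the level set $f\le c_0+1$. Put

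$$b(c)=\sup\{|p|\,\|\nabla E(p)\|:0<f(X(p))\le c\}.$$

Both $a(c)$ and $b(c)$ tend to zero as $c\downarrow c_0$. If $c_0=0$, this follows from Taylor's formula for $X$. If $c_0>0$, it follows from continuity, since $E$ and $\nabla E$ vanish up to level $c_0$.

Let $c$ be slightly greater than $c_0$, and let $0<f(X(p))\le c$. Put $e=p/|p|$, and let $\sigma\in\{-1,1\}^n$ carry the signs of the coordinates of $p$. Define

$$p'=p+a(c)\,|p|\,(3C_1\sigma-C_2e).$$

The gradient of $f(X(q))$ is $\nabla^2F(q)q$, and $\nabla^2F$ is bounded and uniformly positive definite on the set considered. Fix $C_2$ large enough in terms of these bounds and $C_1$. Then, for small $a(c)$, the function $f(X(q))$ decreases along the segment from $p$ to $p'$. The segment thus stays at levels at most $c$, and on it $|p|/2\le|q|\le2|p|$.

All coordinates of $p'/|p'|$ exceed $C_1a(c)$ in modulus, so (22) applies at $p'$. Also $|E(p)-E(p')|\le C_3a(c)b(c)$ for a constant $C_3$. Taking the supremum over $p$ gives

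$$a(c)\le\sqrt n\,a(\vartheta c)+C_3\,a(c)\,b(c).$$

Hence $a(c)\le2\sqrt n\,a(\vartheta c)$ for all $c$ slightly greater than $c_0$.

If $c_0>0$, choose such a $c$ with $\vartheta c<c_0$. If $c_0=0$, iterate the inequality and use (20). In both cases $a(c)=0$, contrary to the definition of $c_0$. Thus $E$ vanishes identically, and the theorem is proved.

## FINITE TERMINATION FOR ANALYTIC FUNCTIONS

**Theorem 4:** *Let $f$ be real analytic, with everywhere positive definite Hessian and with minimum $f(0)=0$. Let $m$ be the number of distinct eigenvalues of $\nabla^2f(0)$. Exactly one of the following holds.*

*(i) The function $f$ is a radial envelope. From every start, the Davidon, modified, conjugate gradient and Polak–Ribière methods coincide and reach the minimum within $m$ steps.*

*(ii) The function $f$ is not a radial envelope. From almost every start, the Davidon and conjugate gradient methods have different points $x_3$, and none of the four methods reaches the minimum within $m$ steps.*

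For a radial envelope, (8) shows that $\nabla^2f(0)^{-1}$ differs from $CC^T$ by a multiple of $I$. So (i) follows from Theorem 2.

Suppose that one of the almost-everywhere assertions in (ii) fails. By Theorem 1, one of the properties (a), (b), (c) of Lemma 3 then holds on a set $S$ of positive measure. It will be shown that it holds on a dense set.

Fix any point $\hat x$. Integration in polar coordinates shows that some line through $\hat x$ meets $S$ in an uncountable set. Parametrize this line as $x_0(t)$.

Suppose that $x_0(t),\dots,x_i(t)$ are analytic on $\mathbb R$ and agree with the run outside a discrete set. Suppose also that the run takes a further step for uncountably many $t$. The next direction is then a quotient of analytic functions and is not identically zero. Near any $t_0$, multiplication by a power of $t-t_0$ makes it analytic and nonzero. By the implicit function theorem, the minimum along this direction is analytic in $t$. Hence $x_{i+1}(t)$ also extends analytically to $\mathbb R$.

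In cases (b) and (c), uncountably many runs on the line end at the same index $N\le m$. The analytic function $x_N(t)$ then vanishes identically. In case (a), either $x_1(t)$ vanishes identically, or $x_2(t)$ is analytic and $g_2^Tg_0$ and $g_2^Tg_1$ vanish identically. The property therefore holds on the line outside a discrete set, and so at points arbitrarily near $\hat x$.

Lemma 3 now applies. Since $F$ is analytic near the origin, the vectors $x-Mg(x)$ and $g(x)$ are parallel there. The $2\times2$ minors of this pair are analytic on $\mathbb R^n$, so they vanish everywhere. This is (8), and the theorem is proved.

## CONCLUDING REMARKS

For smooth functions with positive definite Hessian, the equivalence found in Reference 1 holds precisely on the radial envelopes. What the two methods need is the symmetry $g(x)^Tx'=g(x')^Tx$ for pairs of points with orthogonal gradients. A quadratic has this symmetry for all pairs, which is more than is used.

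The class depends on the initial metric, and the quadratics are recovered when the metric is varied. Suppose that $f$ is a radial envelope both for $H_0=I$ and for a non-scalar $H_0$. Comparison of the two forms of $F$ shows that $\varphi_1(|p|^2)-\varphi_2(p^TH_0p)$ is a quadratic form, where $\varphi_1$ and $\varphi_2$ are the two radial parts. In a plane spanned by eigenvectors of $H_0$ with different eigenvalues, this form is linear in $p_1^2$ and $p_2^2$. Varying these with their sum fixed shows that $\varphi_2'$ is constant, so $f$ is quadratic.

Some smoothness at the minimum is needed in Theorem 3. In plane polar coordinates, let $F=r^2(1+\eta\cos6\phi)$ with $\eta\ne0$ small. Its conjugate is strongly convex, has a Lipschitz gradient, and is not a radial envelope. Yet $r^{-2}\partial F/\partial\phi$ changes sign under a quarter turn, which gives (9), so the methods agree and finish in two steps.

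The choice of the Fletcher–Reeves formula also matters in Theorem 3. In two variables, (4) makes the Polak–Ribière and Davidon runs agree on every function considered here.

Two questions are not settled. One is whether analyticity can be weakened to smoothness when only termination from every start is assumed. The other is which functions, if any, allow termination in a bounded number of steps greater than $m$. In particular, Theorem 4 characterizes $n$-step termination only when the eigenvalues at the minimum are simple.
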